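# A ONE-PASS CALCULATION OF OVERFITTING FOR THRESHOLD CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishkina proved that the probability of overfitting and the complete cross-validation of pessimistic empirical risk minimization can be calculated exactly in $O(L^5)$ operations for every direct sequence of classifiers on $L$ objects. This covers one-dimensional threshold rules. We give a short self-contained proof with the same generality and the same bound. The training and testing errors of the learned classifier are encoded by the minimum of an additive score. When the objects are read in their natural order, this minimum can be updated from three integers, and it remains to count samples by these integers. The argument never determines which classifier is learned.

**Keywords:** combinatorial theory of overfitting, probability of overfitting, complete cross-validation, threshold classifier, running minimum, dynamic programming.

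**Mathematics Subject Classification:** 68Q32, 60C05

## 1. Introduction

Suppose that $L$ objects are split uniformly at random into a training sample of a prescribed size and a testing sample. From a finite family of classifiers, a learner takes one with the fewest training errors. How large is its testing error on average, and how often does its testing error rate exceed its training error rate by at least $\varepsilon$? Both answers are sums over all splits, and the number of splits can be exponential in $L$.

Upper bounds go back to Vapnik and Chervonenkis [1]. Vorontsov [2] found exact formulae for special families, among them monotone and unimodal chains. For threshold rules on the line, Guz [3] gave a polynomial procedure for upper and lower bounds on the complete cross-validation. Ishkina [4] calculated both quantities exactly in $O(L^5)$ operations for all direct sequences, a class of families containing the threshold rules. Her proof fixes the learned classifier and counts constrained lattice paths on each side of it. Later papers treat the expected overfitting and the sharpness of faster bounds [5], and approximate the exact values by a surrogate model [6]. A decomposition at the optimal threshold is also used by Schroeder [7], in a different problem where the labels are permuted at random.

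This note gives a simpler proof of the main result of [4]. Its tools are classical. The update of a running minimum is of the kind used by Lindley [8] and Viterbi [9]. Finding the distribution of a statistic by following a small state along a sequence is the imbedding method of Fu and Koutras [10]. Mercier and Daudin [11] used a Markov chain of Lindley type in this way for the local score of a random sequence. What is added here is a choice of score and state that makes these tools sufficient for the whole problem. No external result is used in the proofs.

**1.1. Basic definitions.** We follow the notation of [4]. Let $\mathbb X$ be a set of $L$ objects and let $\mathbb A=\{a_0,\dots,a_P\}$ be a family of classifiers. We write $I(a,x)=1$ if $a$ errs on $x$, and $I(a,x)=0$ otherwise. The error vectors $I(a_p,\cdot)$ are assumed distinct; they are the columns of the *error matrix*. For $Y\subseteq\mathbb X$ put
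$$n(a,Y)=\sum_{x\in Y}I(a,x),$$
and for non-empty $Y$ put $\nu(a,Y)=n(a,Y)/|Y|$. A condition in square brackets equals $1$ if it holds and $0$ if it fails.

Fix $1\leqslant l<L$. The *training sample* $X$ is uniformly distributed over the $C_L^l$ subsets of $\mathbb X$ of size $l$. The *testing sample* is $\bar X=\mathbb X\setminus X$. *Pessimistic empirical risk minimization* (PERM) returns a classifier $\mu X\in\mathbb A$ that minimizes $n(a,X)$ and, subject to this, maximizes $n(a,\bar X)$. Any remaining tie is resolved arbitrarily. The *probability of overfitting* and the *complete cross-validation* are
$$Q_\varepsilon=\mathsf P\big[\nu(\mu X,\bar X)-\nu(\mu X,X)\geqslant\varepsilon\big],\qquad CCV=\mathsf E\,\nu(\mu X,\bar X).$$

**1.2. Direct sequences.**

**Definition 1** ([4]). *The family $\mathbb A$ is a direct sequence if no object lies in two of the sets*
$$G_p=\{x\in\mathbb X: I(a_p,x)\ne I(a_{p+1},x)\},\qquad p=0,\dots,P-1.$$

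For example, the distinct threshold rules $[x\geqslant\theta]$ on labelled points of the line, listed by increasing $\theta$, form a direct sequence, because the answer at each point changes only once. The sets $G_p$ may have any positive sizes, and they need not cover $\mathbb X$.

**1.3. Statement of the problem.** Given the error matrix of an arbitrary direct sequence and the parameters $l$ and $\varepsilon$, we must calculate $Q_\varepsilon$ and $CCV$ for PERM exactly in $O(L^5)$ operations. As in [4], an arithmetic operation has unit cost.

## 2. The least score in a direct sequence

**2.1. Ordering of the objects.** Number the objects $x_1,\dots,x_L$ by listing $G_0,G_1,\dots,G_{P-1}$ in turn and then all remaining objects. Put
$$\mathbb X_k=\{x_1,\dots,x_k\},\qquad k_p=|G_0|+\dots+|G_{p-1}|.$$
We call the numbers $0=k_0<k_1<\dots<k_P\leqslant L$ *cuts*. If $k\leqslant k_p$, then $x_k$ lies in none of $G_p,\dots,G_{P-1}$. If $k>k_p$, it lies in none of $G_0,\dots,G_{p-1}$. Therefore
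$$I(a_p,x_k)=\begin{cases}I(a_P,x_k)&\text{if } k\leqslant k_p,\\ I(a_0,x_k)&\text{if } k>k_p.\end{cases}\tag{1}$$

**2.2. Reduction to a minimum.** Give a training error the weight $w_1=L$ and a testing error the weight $w_0=-1$. For $Y\subseteq\mathbb X_k$, the *score* of a classifier $a$ on the first $k$ objects is
$$s_k(a,Y)=L\,n(a,Y)-n(a,\mathbb X_k\setminus Y)=(L+1)\,n(a,Y)-n(a,\mathbb X_k).\tag{2}$$

**Lemma 1.** *Let $|X|=l$, $0\leqslant i\leqslant l$ and $0\leqslant j\leqslant L-l$. The classifier $\mu X$ makes $i$ training errors and $j$ testing errors if and only if $\min_p s_L(a_p,X)=Li-j$.*

*Proof.* The number of testing errors lies between $0$ and $L-1$, so one training error outweighs any difference in testing errors. Among classifiers with equally many training errors, more testing errors give a smaller score. Hence $\mu X$ has the least score. Finally, the number $Li-j$ determines $i$ and $j$, since $0\leqslant j<L$. □

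**2.3. Updating the minimum.**

**Definition 2.** *The state of a subset $Y\subseteq\mathbb X_k$ is the triple*
$$\sigma_k(Y)=\Big(|Y|,\ \ s_k(a_P,Y),\ \ \min_{p:\ k_p\leqslant k}s_k(a_p,Y)\Big).$$

For $1\leqslant k\leqslant L$ and $z\in\{0,1\}$, define $F_{k,z}(t,b,m)=(t+z,\,b',\,m')$, where
$$b'=b+w_zI(a_P,x_k),\qquad
m'=\begin{cases}\min\{m+w_zI(a_0,x_k),\ b'\}&\text{if $k$ is a cut},\\ m+w_zI(a_0,x_k)&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 2.** *If $1\leqslant k\leqslant L$, $Y\subseteq\mathbb X_k$ and $z=[x_k\in Y]$, then*
$$\sigma_k(Y)=F_{k,z}\big(\sigma_{k-1}(Y\setminus\{x_k\})\big).$$

*Proof.* Reading $x_k$ adds $z$ to the size of the subset and $w_zI(a,x_k)$ to the score of each classifier $a$. This gives the first two coordinates.

The old minimum is taken over the classifiers $a_p$ with $k_p<k$. By (1), their scores all receive the same increment $w_zI(a_0,x_k)$, and so does their minimum. A new classifier $a_p$ enters the minimum only if $k=k_p$. In that case it agrees with $a_P$ on $\mathbb X_k$ by (1), so its score is $b'$. □

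## 3. Algorithm for the probability of overfitting and the complete cross-validation

We now count subsets by their states. All tables $T_k$ below are initially zero.

**Algorithm 1.**

*Input:* the error matrix of a direct sequence; parameters $l$, $\varepsilon$. *Output:* $Q_\varepsilon$ and $CCV$.

1. Number the objects and find the cuts as in Subsection 2.1. Set $T_0(0,0,0):=1$.
2. For $k=1,\dots,L$ in turn, for each triple $\sigma$ with $T_{k-1}(\sigma)\neq0$ and each $z\in\{0,1\}$, add $T_{k-1}(\sigma)$ to $T_k(F_{k,z}(\sigma))$.
3. For $0\leqslant i\leqslant l$ and $0\leqslant j\leqslant L-l$, set $N(i,j):=\sum_b T_L(l,\,b,\,Li-j)$.
4. Return
$$Q_\varepsilon=\frac1{C_L^l}\sum_{i,j}N(i,j)\Big[\frac j{L-l}-\frac il\geqslant\varepsilon\Big],\qquad CCV=\frac1{C_L^l}\sum_{i,j}N(i,j)\,\frac j{L-l}.$$

**Theorem 1.** *For every direct sequence on $L$ objects, every $1\leqslant l<L$ and every $\varepsilon$, Algorithm 1 calculates the exact values of $Q_\varepsilon$ and $CCV$ for PERM in $O(L^5)$ operations.*

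*Proof.* We claim that $T_k(\sigma)$ is the number of subsets of $\mathbb X_k$ with state $\sigma$. For $k=0$ the only subset is empty, and its state is $(0,0,0)$. Each subset of $\mathbb X_k$ arises exactly once from a subset of $\mathbb X_{k-1}$, by omitting or including $x_k$. The claim therefore follows by induction from Lemma 2.

For $k=L$, the minimum in the state runs over all of $\mathbb A$. By Lemma 1, $N(i,j)$ is then the number of training samples for which PERM makes $i$ training errors and $j$ testing errors. Thus the formulae in step 4 are the definitions of $Q_\varepsilon$ and $CCV$.

It remains to count the operations. By (2), every state $(t,b,m)$ at step $k$ satisfies
$$0\leqslant t\leqslant L,\qquad b=(L+1)e-n(a_P,\mathbb X_k)\ \text{ with } e\in\{0,\dots,L\},\qquad -L\leqslant m\leqslant L^2.$$
So $T_k$ fits in an array of size $O(L^4)$ indexed by $(t,e,m)$. Each entry is added to at most two entries of the next array, and there are $L$ passes. Hence step 2 takes $O(L^5)$ operations. The other steps take $O(L^3)$, since $P\leqslant L$. □

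This completes the proof of the main result. The table entries are integers not exceeding $2^L$, so the bit complexity is polynomial as well.

**Example 1.** Let $L=4$ and $l=2$, with error vectors $a_0=(1,0,1,0)$, $a_1=(0,0,1,0)$ and $a_2=(0,1,0,0)$. The cuts are $0,1,3$. The sample $X=\{x_2,x_3\}$ passes through the states
$$(0,0,0)\to(0,0,-1)\to(1,4,-1)\to(2,4,3)\to(2,4,3).$$
The final minimum $3=4\cdot1-1$ records one training error and one testing error. Over all six samples we get $N(0,1)=4$ and $N(0,2)=N(1,1)=1$. Hence $Q_{1/2}=5/6$ and $CCV=7/12$.

**Remark 1.** Other learning algorithms are handled in the same way. Take the vector weights $w_1=(1,0)$ and $w_0=(0,1)$, so that the score is the pair of error counts. Take minima in any translation-invariant total order on $\mathbb Z^2$ with comparisons of constant cost. The proof of Lemma 2 is unchanged, and at each step $b$ and $m$ still have $O(L)$ and $O(L^2)$ possible values. So the bound $O(L^5)$ holds for any learner minimizing this pair, with $N(i,j)=\sum_bT_L(l,b,(i,j))$. Examples are optimistic empirical risk minimization, and overfitting maximization with ties resolved by the training error.

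If only $CCV$ is wanted, one coordinate of the state can be dropped.

**Corollary 1.** *For PERM on a direct sequence, $CCV$ can be calculated in $O(L^4)$ operations.*

*Proof.* By (3), the difference $g=b-m$ is updated by adding $w_z\big(I(a_P,x_k)-I(a_0,x_k)\big)$ and then, if $k$ is a cut, taking the positive part. We may therefore count subsets by the pair $(t,g)$ alone. This pair has $O(L^3)$ values, so we obtain the distribution of the final $g$ in $O(L^4)$ operations.

By (2), the final value satisfies
$$g+n(a_P,\mathbb X)=(L+1)q+r,\qquad q=n(a_P,X)-n(\mu X,X),\quad r=n(\mu X,\mathbb X).$$
Since $0\leqslant r\leqslant L$, the value $g$ determines $q$ and $r$. Also $q+r=n(a_P,X)+n(\mu X,\bar X)$ and $\mathsf E\,n(a_P,X)=l\,\nu(a_P,\mathbb X)$. Therefore
$$CCV=\frac{\mathsf E(q+r)-l\,\nu(a_P,\mathbb X)}{L-l}.\qquad\square$$

## 4. Comparison with the known proof

We compare with the proof in [4], the simplest earlier proof known to us. (The descriptions of [3], [5] and [6] in the introduction rest on their abstracts.) That proof counts the samples with $\mu X=a_p$ separately for each $p$. But $Q_\varepsilon$ and $CCV$ depend only on the value of the least score, not on where it is attained. Working with this value removes the following stages.

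| Stage in [4] | In the present proof |
|---|---|
| Finite order relations and tie-breaking by index (Lemmas 1, 2) | One integer score; remaining ties do not affect its minimum |
| Separation of the objects outside $\bigcup G_p$ and hypergeometric sums (Theorems 2, 3) | These objects are ordinary steps of (3) |
| Left and right sequences and their convolution (Theorem 4) | Not needed |
| Bijection with lattice paths and recurrences in two admissible regions (Theorems 5–7, Lemmas 3, 4) | One update (3), with no subsets excluded |
| Interpolation of a sequence by a chain (Theorem 8) | The second case of (3) |

The left and right counts calculated in [4, Theorem 8] are not needed above, but they can be read from the same tables.

The left count $L_p(t,e)$ is the number of $Y\subseteq\mathbb X_{k_p}$ with $|Y|=t$ and $n(a_p,Y)=e$ such that, for each $d<p$, either $n(a_d,Y)>n(a_p,Y)$, or these numbers are equal and $n(a_d,\mathbb X)\leqslant n(a_p,\mathbb X)$. The classifiers $a_0,\dots,a_p$ agree outside $\mathbb X_{k_p}$. By (2), the condition therefore says that $a_p$ has the least score among them. Hence
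$$L_p(t,e)=T_{k_p}(t,b,b),\qquad b=(L+1)e-n(a_p,\mathbb X_{k_p}).$$

The right count $R_p(t,e)$, $p<P$, is the same count for the reversed sequence, with $a_p$ required to be strictly best. It is obtained from the tables of the reversed sequence by summing only those contributions to the corresponding entry in which $b'$ is strictly the smaller argument of the minimum in (3).

The simplification costs memory. Algorithm 1 keeps two consecutive tables of $O(L^4)$ numbers, whereas the tables of [4] need $O(L^3)$.

## 5. Conclusion

In a direct sequence, the classifiers whose cuts have been passed agree on all unread objects, and the other classifiers agree on all objects already read. One score therefore suffices for each of the two groups. Counting samples by these two scores and by their size proves Ishkina's theorem with the original bound $O(L^5)$. The same count gives the joint distribution of the training and testing errors, and a reduced count gives $CCV$ in $O(L^4)$ operations.
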